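# Consistency Bounds for Multi-Label Learning: A Correction and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Mao, Mohri and Zhong (2024a), which asserts that the multi-label logistic loss and its comp-sum variants admit $\mathcal H$-consistency bounds for every multi-label loss. The theorem cannot be proved as stated: it is false already for two labels and the subset $0/1$ loss. We give short proofs of two corrected forms, both with the published constants. The first keeps the original hypothesis set and covers every loss that is affine in the prediction, including the Hamming loss. For the logistic surrogate this restriction is necessary, provided that the true label vector is the unique best prediction. The second keeps arbitrary target losses and uses one score per label vector. Here a single elementary inequality replaces the loss-by-loss optimizations of the earlier proof.

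## 1. Introduction

In multi-label learning, a predictor returns a set of tags, and a discrete loss compares this set with the true one. Training usually minimizes a smooth surrogate instead. One therefore wants a guarantee that a small surrogate error forces a small target error.

Gao and Zhou (2011) proved that learning each label separately, a method called *binary relevance*, is Bayes-consistent for the Hamming loss. Nowak-Vila et al. (2019, Proposition H.1) gave a quantitative version. Dembczyński et al. (2012) explained why this method fails for the subset $0/1$ loss: the marginal modes need not form a joint mode. Ramaswamy and Agarwal (2016) bounded from below the number of scores that a consistent convex surrogate needs, and Zhang (2026a,b) obtained such bounds for the $F_1$ and Jaccard losses.

Awasthi et al. (2022) introduced $\mathcal H$-consistency bounds, which compare surrogate and target errors within a given hypothesis set. Mao et al. (2023a) proved them for comp-sum losses, with later extensions to structured and cost-sensitive prediction (Mao et al., 2023b, 2024b). These results use one score per possible output. Mao et al. (2024a) state the corresponding bounds for every multi-label loss with only one score per label. For which losses does that statement hold, and how short can its proof be?

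**Our Contributions.** The table gives the status of the published bounds.

| Scores | Target loss | Surrogate | Bound |
|---|---|---|---|
| one per label | arbitrary | logistic, sum-exponential, generalized cross-entropy | false (Theorem 1) |
| one per label | affine, including Hamming | the same three | true (Theorems 2 and 7) |
| one per label | arbitrary | mean absolute error | true (Theorem 7) |
| one per label vector | arbitrary | all four | true (Theorem 5) |

Section 3 gives the counterexample and locates the faulty step, which also occurs in the published proof for the Hamming loss. Section 4 recovers the Hamming theorem in full, extends it to affine losses, and proves a converse. Section 5 treats arbitrary losses. The statement there is known from cost-sensitive classification, and our contribution is the simpler proof. Section 6 returns to the original hypothesis set for the remaining comp-sum losses. None of our proofs relies on an earlier consistency result.

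## 2. Preliminaries

**Multi-label learning.** Let $\mathcal X$ be the input space, $\mathcal Y=\{+1,-1\}^l$ and $n=2^l$. A target loss is a function $\mathsf L\colon\mathcal Y\times\mathcal Y\to[0,1]$, where $\mathsf L(z,y)$ is the cost of predicting $z$ when the truth is $y$. Throughout, $\mathcal F$ is a *complete* family of measurable real functions, meaning that $\{f(x):f\in\mathcal F\}=\mathbb R$ for every $x$. We use two hypothesis sets.

- *Per-label scores*, $\mathcal H=\mathcal F^l$. The score of $z\in\mathcal Y$ is $\sum_i z_ih(x,i)$. The prediction $\mathsf h(x)$ has coordinates $\operatorname{sign}h(x,i)$, with $\operatorname{sign}0=+1$.
- *Joint scores*, $\mathcal H=\mathcal F^n$. Each $z\in\mathcal Y$ has its own score $h(x,z)$. The prediction $\mathsf h(x)$ is a vector of highest score, with ties broken by a fixed rule.

Let $s=(s_z)_{z\in\mathcal Y}$ be the softmax of the scores at $x$. In both cases $\mathsf h=\mathsf h(x)$ maximizes $s_z$, so $s_{\mathsf h}\ge 1/n$.

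**Surrogate losses and consistency.** Set $\psi_0(t)=-\log t$ and $\psi_q(t)=(1-t^q)/q$ for $q\neq0$, so that $\psi_q'(t)=-t^{q-1}$ in all cases. Define

$$
\widetilde{\mathsf L}_q(h,x,y)=\sum_{z\in\mathcal Y}\bigl(1-\mathsf L(z,y)\bigr)\,\psi_q(s_z),\qquad q\in\{-1\}\cup[0,1].
$$

With per-label scores, these are exactly the multi-label comp-sum losses of Mao et al. (2024a), whose function $\Psi(u)$ is $\psi_q(1/u)$. Their names and claimed rates are as follows.

| $q$ | Surrogate | $\Gamma_q(t)$ |
|---|---|---|
| $-1$ | sum-exponential | $2\sqrt t$ |
| $0$ | logistic | $2\sqrt t$ |
| $(0,1)$ | generalized cross-entropy | $2\sqrt{n^qt}$ |
| $1$ | mean absolute error | $nt$ |

For a loss $\ell$, let $\mathcal R_\ell(h)$ be its expectation and $\mathcal R^*_\ell(\mathcal H)$ the infimum over $\mathcal H$, assumed finite. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x\inf_{h\in\mathcal H}\mathbb E_{y\mid x}[\ell]$. The $\mathcal H$-consistency bound under study says that, for all distributions and all $h\in\mathcal H$,

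$$
\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)
\le\Gamma_q\Bigl(\mathcal R_{\widetilde{\mathsf L}_q}(h)-\mathcal R^*_{\widetilde{\mathsf L}_q}(\mathcal H)+\mathcal M_{\widetilde{\mathsf L}_q}(\mathcal H)\Bigr).\tag{1}
$$

A surrogate is *Bayes-consistent* if, over all measurable hypotheses and for every distribution, the target excess error tends to zero whenever the surrogate excess error does.

**Conditional regrets.** Fix $x$. Put $w(z)=1-\mathbb E_{y\mid x}[\mathsf L(z,y)]\in[0,1]$ and let $z^*$ maximize $w$. The conditional surrogate error is $C(s)=\sum_zw(z)\psi_q(s_z)$. Define

$$
\delta=w(z^*)-w(\mathsf h),\qquad \Delta=C(s)-\inf_{s'}C(s'),
$$

where $s'$ ranges over the softmax vectors that $\mathcal H$ realizes at $x$. By completeness, every prediction is available at $x$. Unwinding the definitions, (1) therefore reads $\mathbb E_x[\delta]\le\Gamma_q(\mathbb E_x[\Delta])$. By Jensen's inequality, it suffices to prove

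$$
\delta\le\Gamma_q(\Delta)\quad\text{at every }x.\tag{2}
$$

This reduction is standard (Zhang, 2004; Bartlett et al., 2006; Awasthi et al., 2022).

## 3. The existing guarantee for general losses

Mao et al. (2024a) assert (1) for $\mathcal H=\mathcal F^l$ and every $\mathsf L$. Their Section 5 treats $q=0$, and their Section 6 treats all the values of $q$ above.

**Theorem 1.** *Let $l=2$, $\mathcal H=\mathcal F^2$, $\mathsf L(z,y)=1_{z\ne y}$ and $q\in\{-1\}\cup[0,1)$. There are a distribution and a hypothesis for which the right side of (1) is zero and the left side is positive. Moreover, $\widetilde{\mathsf L}_q$ is not Bayes-consistent.*

Appendix A covers all these values of $q$. The logistic case can be checked at once. Write $h_i=h(x,i)$. With per-label scores, the softmax is a product distribution:

$$
s_z=\prod_{i=1}^l\frac{e^{z_ih_i}}{2\cosh h_i}.\tag{3}
$$

For $q=0$, taking logarithms gives

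$$
C=n\sum_{i=1}^l\bigl[b\log(2\cosh h_i)-\beta_ih_i\bigr],\qquad
b=\frac1n\sum_zw(z),\quad \beta_i=\frac1n\sum_zw(z)z_i.\tag{4}
$$

Take a single input, and give $(+,+)$, $(+,-)$, $(-,+)$ the probabilities $1/5$, $2/5$, $2/5$. Then $nb=1$ and $n\beta_1=n\beta_2=1/5$, so (4) is minimized at $\tanh h_1=\tanh h_2=1/5$. This minimizer predicts $(+,+)$ and has error $4/5$, while $(+,-)$ has error $3/5$. The bound (1) would give $1/5\le0$.

The published proofs move mass between two entries of $s$, keep the others fixed, and assert that some hypothesis realizes the result. For $l=2$, however, (3) forces $s_{++}s_{--}=s_{+-}s_{-+}$. Any transfer from $s_{++}$ to $s_{+-}$ violates this identity.

Mohri and Zhong (2026) observed the factorization and used it for fast computation. They also state a bound for arbitrary costs, with the weights shifted by a constant. Such a shift changes $b$ but not $\beta$, so the example applies to the logistic case of that statement too. Their application uses affine costs, which the example does not affect.

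## 4. Multi-label logistic loss

Call $\mathsf L$ *affine* if $z\mapsto\mathsf L(z,y)$ is an affine function for every $y$. The Hamming loss $\frac1l\sum_i1_{z_i\ne y_i}=\frac12-\frac{z\cdot y}{2l}$ is affine. We scale it to $[0,1]$, following the standing assumption of Mao et al. (2024a). Without this scaling $b=1-l/2$, and (4) is unbounded below for $l\ge3$.

**Theorem 2.** *Let $\mathcal H=\mathcal F^l$, let $\mathsf L$ be affine, and let $q=0$. Then (1) holds. It remains true with $2\sqrt t$ replaced by $\sqrt{8lt/2^l}\le2\sqrt t$.*

This contains the Hamming theorem of Mao et al. (2024a, Section 4). The proof, in Appendix B.2, replaces each score $h_i$ of the wrong sign by $\beta_i$ and reads off the gain from (4). It follows the familiar label-by-label analysis of binary relevance (Gao and Zhou, 2011; Nowak-Vila et al., 2019). The constant decays with $l$ only because of the scale factor $n$ in (4), so this decay is not a statistical advantage.

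Call $\mathsf L$ *definite* if $\mathsf L(y,y)<\mathsf L(z,y)$ whenever $z\ne y$. Among definite losses, Theorem 2 covers every case in which the published logistic theorem is true.

**Theorem 3.** *For a definite loss $\mathsf L$, per-label scores and $q=0$, the following are equivalent:*

- *(a) $\mathsf L$ is affine;*
- *(b) the bound (1) holds for every complete $\mathcal F$;*
- *(c) $\widetilde{\mathsf L}_0$ is Bayes-consistent for $\mathsf L$.*

**Corollary 4.** *For every $l\ge2$, the logistic surrogate with per-label scores fails to be Bayes-consistent for the subset $0/1$ loss, the $F$-measure losses, the Jaccard distance, and every tree distance on $\mathcal Y$.*

Here the $F$-measure and Jaccard losses are taken to be zero when both label sets are empty. Appendix B.3 proves both results. Finocchiaro et al. (2022) found an analogous dichotomy for a different surrogate: the Lovász hinge is inconsistent unless its set function is modular.

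## 5. Extension: general multi-label losses

To cover arbitrary losses, we change only the scores.

**Theorem 5.** *Let $\mathcal H=\mathcal F^n$. Then (1) holds for every target loss $\mathsf L$ and every $q\in\{-1\}\cup[0,1]$.*

**Corollary 6.** *With joint scores ranging over all measurable functions, the target excess error is at most $\Gamma_q$ of the surrogate excess error. In particular, $\widetilde{\mathsf L}_q$ is Bayes-consistent for every $\mathsf L$.*

Theorem 5 is the structured, or cost-sensitive, comp-sum bound of Mao et al. (2023b; 2024b, Theorem 15), with label vectors as classes. The idea of moving softmax mass from $\mathsf h$ to $z^*$ is also theirs. For each of the three square-root bounds, their argument (2024a, Appendix C) solves for the best transfer, minimizes the resulting expression over two softmax entries, and applies an inequality specific to that loss.

Our proof, in Appendix B.4, needs neither optimization and treats the three losses together. It bounds the rate at which $C$ decreases during the transfer from below by a linear function. The regret is then at least the area of a triangle.

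The number of scores is essentially unavoidable for convex surrogates. A convex surrogate on a convex subset of $\mathbb R^d$ that is calibrated for the $n$-class zero-one loss, under any decoding rule, must have $d\ge n-1$ (Ramaswamy and Agarwal, 2016). The subset $0/1$ loss is that loss with $n=2^l$.

## 6. Extension: multi-label comp-sum losses

The same rate estimate also works within product distributions.

**Theorem 7.** *Let $\mathcal H=\mathcal F^l$. If $\mathsf L$ is affine, then (1) holds for every $q\in\{-1\}\cup[0,1]$. For $q=1$, it holds for every $\mathsf L$.*

The proof is in Appendix B.5. It first brings the wrongly predicted labels to probability $1/2$ and then moves them together toward $z^*$. Every point on this path is realized by a per-label hypothesis.

## 7. Conclusion

Per-label scores generate only product distributions, and this defeats the general theorem of Mao et al. (2024a). The published constants are nevertheless valid for affine losses with per-label scores and for all losses with joint scores. In both settings, one explicit improvement of the current hypothesis is enough to prove them.

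## Appendix A. Proof of the negative result (Theorem 1)

Concentrate the distribution on one input, so that both minimizability gaps vanish. Give $(+,+)$, $(+,-)$, $(-,+)$ probabilities proportional to $t,1,1$, where $t\in(0,1)$ is chosen below. The prediction $(+,+)$ has $\delta=(1-t)/(2+t)>0$. It suffices to find a minimizer of $C$ that makes this prediction.

Let $u,v\in(0,1)$ be the probabilities of $+1$ in the two factors of (3). Then

$$
(2+t)\,C=t\,\psi_q(uv)+\psi_q\bigl(u(1-v)\bigr)+\psi_q\bigl((1-u)v\bigr).
$$

*A minimizer exists in the open square.* For $q\le0$, $C$ tends to infinity at the boundary. For $0<q<1$, take a minimizer on the closed square. It is not the origin, where $C$ is largest, so by symmetry assume $v>0$. As a function of $u$, $C$ is a constant minus $Au^q+B(1-u)^q$ with $A,B>0$. The infinite slopes at the endpoints force $0<u<1$. Exchanging the roles of $u$ and $v$ now gives $0<v<1$.

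*The minimizer predicts $(+,+)$.* In terms of the odds $\alpha=u/(1-u)$ and $\gamma=v/(1-v)$, the stationarity equations are

$$
\alpha^{1-q}=t+\gamma^{-q},\qquad\gamma^{1-q}=t+\alpha^{-q}.
$$

By symmetry assume $\alpha\le\gamma$. We must show that $\alpha>1$.

- If $q=0$, then $\alpha=1+t>1$.
- If $q=-1$, then $\alpha^2=t+\gamma>\alpha$, so $\alpha>1$.
- If $0<q<1$, choose $t>\max\{2^{q-1},\,1-3^{-q/(1-q)}\}$. The first equation gives $\alpha\ge1/2$, and the second then gives $\gamma^{1-q}\le3$. Hence $\alpha^{1-q}\ge t+3^{-q/(1-q)}>1$.

Thus $\Delta=0<\delta$. Taking $\mathcal F$ to be all measurable functions also disproves Bayes-consistency. ∎

## Appendix B. Proofs of the $\mathcal H$-consistency bounds

### B.1 Auxiliary results

For $q\in\{-1\}\cup[0,1)$, set $k=2$ if $q=-1$ and $k=1$ otherwise.

**Lemma 8.** *For $0\le c\le a\le1$ and $0\le r<1$,*

$$
a(1+r)^{q-1}-c(1-r)^{q-1}\ge\frac{a-c-2kr}{(1-r^2)^k}.
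$$

*Proof.* Since $q-1\ge-k$, the left side is at least $a(1+r)^{-k}-c(1-r)^{-k}$. Over the denominator $(1-r^2)^k$, the numerator is $(a-c)-(a+c)r$ if $k=1$, and $(a-c)(1+r^2)-2(a+c)r$ if $k=2$. Now use $a+c\le2$. ∎

For these values of $q$, (2) follows once we show that

$$
\Delta\ge\frac{m^q\delta^2}{4k}\quad\text{for some }m\in[1/n,\,1/2].\tag{5}
$$

Indeed, $m^q/k\ge n^{-q}$ if $q\ge0$, and $m^q/k\ge1$ if $q=-1$.

We also recall why the gaps vanish when $\mathcal F$ consists of all measurable functions. Enumerate the rational score vectors, and at each $x$ choose the first with $\Delta\le\epsilon$. One exists by continuity, and this choice is measurable. The surrogate gap is therefore at most $\epsilon$ for every $\epsilon>0$. For the target gap, choose the first vector with $\delta=0$.

### B.2 Proof of Theorem 2

Since $w$ is affine, $w(z)=b+\beta\cdot z$ with $b\in[0,1]$ and $\beta$ as in (4). Let $I=\{i:\beta_i\mathsf h_i<0\}$, so that $\delta=2\sum_{i\in I}|\beta_i|$.

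For $i\in I$, the function $t\mapsto b\log\cosh t-\beta_it$ is nonnegative at $t=h_i$, because $\beta_ih_i\le0$. At $t=\beta_i$ it is at most $-\beta_i^2/2$, because $\log\cosh t\le t^2/2$. Replace $h_i$ by $\beta_i$ for all $i\in I$. By (4), Cauchy–Schwarz and $n\ge2l$,

$$
\Delta\ge\frac n2\sum_{i\in I}\beta_i^2\ge\frac{n\delta^2}{8l}\ge\frac{\delta^2}4.
$$

Jensen's inequality gives both claims. ∎

### B.3 Proofs of Theorem 3 and Corollary 4

Theorem 2 gives (a) ⇒ (b). The gaps vanish for the family of all measurable functions, so (b) ⇒ (c).

Assume (c). For $p\in\mathbb R_+^{\mathcal Y}$, put $w_p(z)=\sum_yp_y(1-\mathsf L(z,y))$ and define $\beta(p)$ from $w_p$ by (4). Both depend linearly on $p$. We claim:

$$
\text{if }z_i\beta_i(p)\ge0\text{ for all }i,\text{ then }z\text{ maximizes }w_p.\tag{6}
$$

The case $p=0$ is trivial. Otherwise normalize $p$ and use it as the label distribution at a single input. Since $\log\cosh$ is even and continuous, the infimum of the $i$-th term of (4) is approached with $z_ih_i>0$. Some minimizing sequence for the surrogate therefore always predicts $z$, and (c) gives (6). In particular, $w_p$ is constant whenever $\beta(p)=0$.

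Let $1_y$ be the point mass at $y$. By definiteness, $y$ is the only maximizer of $w_{1_y}$, so (6) forces $y_i\beta_i(1_y)>0$ for all $i$. The convex cone generated by the vectors $\beta(1_y)$ thus meets every open orthant. It lies in no closed half-space, and so it equals $\mathbb R^l$.

Choose $p_i^{+},p_i^{-}\in\mathbb R_+^{\mathcal Y}$ with $\beta(p_i^\pm)=\pm e_i$, where $e_i$ is the $i$-th unit vector. By (6), $w_{p_i^+}$ is constant on $\{z_i=+1\}$, $w_{p_i^-}$ is constant on $\{z_i=-1\}$, and their sum is constant on $\mathcal Y$. Each of them therefore depends only on $z_i$, and so is affine.

Finally, fix $y$ and let $p=1_y+\sum_i|\beta_i(1_y)|\,p_i^{-y_i}$. Then $\beta(p)=0$, so $w_p$ is constant. Hence $w_{1_y}=1-\mathsf L(\cdot,y)$ is a constant minus a sum of affine functions. This proves (a). ∎

For Corollary 4, all the listed losses are definite. For $l\ge2$, the indicator of a single point of $\mathcal Y$ is not affine, since an affine function has equal sums on the two diagonals of any square face. For the subset $0/1$, $F$-measure and Jaccard losses, taking $y$ to be the empty label set gives $\mathsf L(z,y)=1-1_{z=y}$. For a tree distance, take a leaf $y$ joined to $y'$ by an edge of length $\lambda>0$. Then $\mathsf L(z,y)-\mathsf L(z,y')=\lambda-2\lambda1_{z=y}$. None of these losses is affine. ∎

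### B.4 Proofs of Theorem 5 and Corollary 6

With joint scores, every strictly positive probability vector is realized. We may assume $\delta>0$.

**The case $q<1$.** Put $a=w(z^*)$, $c=w(\mathsf h)$ and $m=\min\{s_{\mathsf h},1/2\}$. Then $m\in[1/n,1/2]$ and $s_{z^*}\le m\le s_{\mathsf h}$. Move mass $mr$ from $\mathsf h$ to $z^*$, for $0\le r\le\delta/(2k)\le1/2$. Since $t\mapsto t^{q-1}$ is decreasing, Lemma 8 gives

$$
\begin{aligned}
-\frac{dC}{dr}
&=m\bigl[a(s_{z^*}+mr)^{q-1}-c(s_{\mathsf h}-mr)^{q-1}\bigr]\\
&\ge m^q\bigl[a(1+r)^{q-1}-c(1-r)^{q-1}\bigr]\\
&\ge m^q(\delta-2kr).
\end{aligned}
$$

Integrating over $[0,\delta/(2k)]$ yields (5).

**The case $q=1$.** Here $C(s)=\sum_zw(z)(1-s_z)$, and the softmax can approach the point mass at $z^*$. Therefore

$$
\Delta=\sum_zs_z\bigl(w(z^*)-w(z)\bigr)\ge s_{\mathsf h}\,\delta\ge\delta/n.
$$

This proves Theorem 5. Corollary 6 follows because the gaps vanish. ∎

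### B.5 Proof of Theorem 7

**The case $q=1$.** Product distributions can also approach any point mass, so the argument of B.4 applies unchanged to every $\mathsf L$.

**The case $q<1$.** Write $w(z)=b+\beta\cdot z$ and assume $\delta>0$. Let $I=\{i:\mathsf h_i\ne z_i^*\}$, $j=|I|$ and $\delta_i=2\beta_iz_i^*\ge0$. Then $\delta=\sum_{i\in I}\delta_i$.

Let $u_i$ be the probability of $z_i^*$ in the $i$-th factor of (3). These parameters range freely over $(0,1)$, and initially $u_i\le1/2$ for $i\in I$. Differentiation gives

$$
-\frac{\partial C}{\partial u_i}=M_i\bigl[a_iu_i^{q-1}-c_i(1-u_i)^{q-1}\bigr],\qquad
M_i=\prod_{i'\ne i}\bigl(u_{i'}^q+(1-u_{i'})^q\bigr).\tag{7}
$$

Here $a_i$ and $c_i$ are weighted averages of $w$ over $\{z_i=z_i^*\}$ and $\{z_i=-z_i^*\}$. Both use the same weights, proportional to the $q$-th power of the probability of the other coordinates. Hence $a_i,c_i\in[0,1]$ and, since $w$ is affine, $a_i-c_i=\delta_i$.

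The expression (7) is nonnegative when $u_i\le1/2$. We can therefore raise each $u_i$ with $i\in I$ to $1/2$ without increasing $C$.

Next set $u_i=(1+r)/2$ for all $i\in I$, where $0\le r\le\delta/(2kj)$. Write $\theta=1-r^2\in[3/4,1]$. The numbers $M_i$ with $i\in I$ now share a common value $M$. Each of its factors with $i'\notin I$ is at least $1$. By the AM–GM inequality, each factor with $i'\in I$ is at least $2^{1-q}\theta^{q/2}\ge2^{1-q}\theta$. Summing (7) over $I$ and applying Lemma 8,

$$
-\frac{dC}{dr}\ge2^{-q}M\,\frac{\delta-2kjr}{\theta^k}
\ge2^{-qj}\,\frac{(2\theta)^{j-1}}{\theta}\,(\delta-2kjr)
\ge2^{-qj}\,j\,(\delta-2kjr).
$$

The last step is clear for $j=1$. For $j\ge2$ it follows from $2(2\theta)^{j-2}\ge2(3/2)^{j-2}\ge j$. Integrating over $[0,\delta/(2kj)]$ gives (5) with $m=2^{-j}$. ∎

## Appendix C. Future work

Theorem 3 concerns the logistic surrogate and definite losses. We have not determined whether the same characterization holds for the sum-exponential and generalized cross-entropy surrogates, or what replaces it for losses that are not definite.
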